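# Concentration of the conditional law in mean-field control with Poissonian common noise: Sharp density estimates and entropy asymptotics for linear jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far a social planner can concentrate a population by choosing each agent's exposure to a common Poisson shock. We work in $\mathbb R^n$ with a bounded initial density, a Lipschitz drift of bounded oscillation and additive idiosyncratic noise of size $\sigma$. The jumps are $z\alpha$, where the control $\alpha$ lies in a compact neighborhood of the origin and the scalar shock size $z$ is bounded away from zero and infinity.

For $\sigma>0$, we find necessary and sufficient conditions on the law of $z$ for an $L^p$ estimate of the conditional density to hold in expectation, uniformly over controls. The critical exponent is $1+(2+s)/n$ when that law is regular of dimension $s\in[0,1]$.

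We then let $\sigma\downarrow0$, assuming that $z$ has a bounded density and that all agents have the same drift between shocks. For $n=1$, the least expected conditional entropy is $-\bar\lambda T\log\log(1/\sigma)+O(1)$, where $\bar\lambda T$ is the mean number of shocks. With idiosyncratic jumps, the least entropy stays bounded. For general $n$, the least expected conditional entropy is $o(\log(1/\sigma))$ if and only if the Kakeya volume estimate for shadings of fixed density holds in $\mathbb R^{n+1}$.

## 1 Introduction

In mean-field control (MFC) with common noise, the planner steers the conditional law of a representative agent. Poissonian common noise models shocks that hit all agents at once. It was studied for games by Hernández-Hernández and Ricalde-Guerrero [12], and for MFC by Bo, Wang, Wei and Yu [3, 4].

A distinctive feature of [3] is that the control enters the coefficient of the common jump. At each shock, the conditional law undergoes what those authors call a *generalized measure shift*. In their linear-quadratic example, the jump is proportional to the control, and the planner pays for the conditional variance of the population.

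This suggests a question that we have not found in the literature: **how far can the planner concentrate the population through these shifts?** A planner who knew the next shock size $z$ could send a whole neighborhood to one point, by taking $\alpha=-X/z$. However, the control is chosen before $z$ is revealed, and idiosyncratic noise spreads the population again afterwards.

The answer determines which a priori estimates the controlled Fokker-Planck equation of [3] can satisfy. Such estimates matter when dynamic programming is posed on a space of densities, as in Laurière and Pironneau [17] and Bensoussan et al. [2]. They also decide whether a problem that rewards aggregation has a finite value. See Cirant [6] for critical exponents of this kind without common noise. For Brownian common noise, Kurtz and Xiong [16] obtained $L^2$ densities when the coefficients are Lipschitz in the state. Open-loop controls have no such regularity, and even a Lipschitz jump map can collapse an open set.

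Our starting point is that, for jumps $z\alpha$, the measure shift is a linear projection of the state-control joint law in a random direction. Throughout, the noise is additive, the initial density is bounded, and the control set is a compact neighborhood of the origin. The drift is Lipschitz with bounded oscillation, and $|z|$ is bounded above and below. Write $\mu_t$ for the conditional law and $\lambda$ for the intensity measure of the shock size.

The first contribution is an exact criterion at a fixed noise level $\sigma>0$ (Theorem 3.2):
$$
\sup_\alpha\mathbb E\int_0^T\|\mu_t\|_p^p\,dt<\infty
\quad\Longleftrightarrow\quad
\sup_{a\in\mathbb R}\int_0^1\lambda([a-r,a+r])\,r^{1-n(p-1)}\,dr<\infty .
$$
For the terminal density, the criterion is the same with the supremum inside the integral. In particular, the time-integrated $L^2$ estimate always holds for $n=1$ and always fails for $n\ge3$. For $n=2$, it holds exactly when $\lambda$ has a bounded logarithmic potential.

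The proof uses the fact that two slices determine a line, as in Bourgain's bush argument [5]. The additional step is to control all scales by a single measure on the shock sizes (Lemma 3.1). This handles every $\lambda$ and all endpoint cases. A related result is Hunt and Kaloshin's theorem [13] on the $L^p$ dimensions, $1<p\le2$, of typical projections of a fixed measure.

The second contribution concerns the example of [3] with conditional entropy in place of conditional variance. Suppose that $n=1$, that $\lambda$ has a bounded density, and that all agents have the same drift between shocks. We show that the value is
$$
-\bar\lambda T\log\log(1/\sigma)+O(1)
$$
(Theorem 4.6). When $\sigma=0$, an explicit bounded control makes $\mu_t$ singular from the first shock onward. With idiosyncratic jumps, the law has an $L^2$ density under every control (Proposition 5.1).

The one-shock ingredients here are classical. They are the digit construction of Besicovitch sets, due to Sawyer [18] and Keich [14] (see also [20]), and Córdoba's counting argument [7]. We add the organization of successive shocks on separate ranges of scales, and an entropy bound that holds for every pre-shock law. Together they give the exact coefficient.

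The third contribution treats general $n$ under the same assumptions. The value is $o(\log(1/\sigma))$ if and only if a discretized Kakeya estimate holds in $\mathbb R^{n+1}$ (Theorem 4.9). The theorem of Wang and Zahl [19] therefore settles the case $n=2$. Links between entropy and Kakeya sets are known over finite fields [8, Section 4.3] and in the arithmetic setting [11], and a link with a pursuit game appears in [1]. We do not determine the exact order of the value for scalar shocks when $n\ge2$.

Section 2 sets up the model. Section 3 proves the density criteria, and Section 4 studies the entropy problem. Section 5 compares common and idiosyncratic jumps in a linear example. Two auxiliary lemmas are proved in the appendices.

*Notations.*

| Symbol | Meaning |
|---|---|
| $\Vert\mu\Vert_p$ | $L^p$ norm of the density of $\mu$ |
| $\mathcal Q_r$ | Partition of $\mathbb R^n$ into the cubes $r(j+[0,1)^n)$, $j\in\mathbb Z^n$ |
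| $[x]_r$ | $r\lfloor x/r\rfloor$, taken coordinatewise |
| $H$, $h$ | Shannon entropy and differential entropy |
| $\vert E\vert$, $\#S$ | Lebesgue measure and cardinality |
| $C$, $c$ | Positive constants, independent of the control and of the realization of the noise |

## 2 Setup and Problem Formulation

### 2.1 Basic spaces and the controlled dynamics

Fix $T>0$ and $R\ge1$, and put $Z=\{z\in\mathbb R:1/R\le|z|\le R\}$. Let $\lambda$ be a finite measure on $Z$ with total mass $\bar\lambda>0$, and set $\lambda^0=\lambda/\bar\lambda$.

As in [3], the probability space is a product $\Omega^1\times\Omega^2$. The first factor carries an $n$-dimensional Brownian motion $W$ and an independent $\sigma$-field $\mathcal H_0$. The second carries a Poisson random measure $N$ on $(0,\infty)\times Z$ with intensity $dt\,\lambda(dz)$. Its atoms are $(\tau_k,z_k)_{k\ge1}$. We put $\tau_0=0$ and write $N_t$ for the number of shocks up to time $t$.

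Let $(\mathcal G_t)$ be the filtration of $N$, and let $\mathbb F$ be the filtration generated by $\mathcal H_0$, $W$ and $N$. The set $\mathscr U$ of admissible controls consists of the $\mathbb F$-predictable processes with values in a set $U$. The state solves
$$
dX_t=b(X_t,\rho_t,\alpha_t)\,dt+\sigma\,dW_t+\int_Z z\,\alpha_t\,\tilde N(dt,dz),
\qquad \rho_t=\mathcal L((X_t,\alpha_t)\,|\,\mathcal G_t), \tag{2.1}
$$
where $\sigma\ge0$ and $\tilde N$ is the compensated measure. We write $\mu_t=\mathcal L(X_t|\mathcal G_t)$.

**Assumption 1.** The following conditions hold throughout the paper.

- (A.1) $U\subset[-R,R]^n$ is compact and has $0$ as an interior point.
- (A.2) $X_0$ is $\mathcal H_0$-measurable, is square-integrable and has a bounded density.
- (A.3) $b$ is Lipschitz on $\mathbb R^n\times\mathcal P_2(\mathbb R^n\times U)\times U$, with the 2-Wasserstein metric on measures, and $\sup_{x,\rho,u}|b(x,\rho,u)-b(0,\rho,0)|<\infty$.

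The usual contraction argument gives a unique solution of (2.1) for each $\alpha\in\mathscr U$.

### 2.2 The measure shift as a projection

For adapted processes, conditioning on $\mathcal G_t$ is the same as conditioning on $N$. Set
$$
Y_t=X_t-\int_0^tb(0,\rho_s,0)\,ds,\qquad \nu_t=\mathcal L(Y_t|N).
$$
Since $\nu_t$ is a translate of $\mu_t$, the two have the same norms and entropy. Moreover,
$$
Y_t=X_0+\int_0^tv_s\,ds+\sigma W_t+\sum_{1\le k\le N_t}z_k\alpha_{\tau_k},
\qquad |v_s|\le B, \tag{2.2}
$$
where $B$ does not depend on the control.

Let $\pi_z(x,u)=x+zu$, and write $\pi_z\rho$ for the image of a measure $\rho$ under this map. On $\{\tau_k\le T\}$, put $\rho^k=\mathcal L((Y_{\tau_k-},\alpha_{\tau_k})|N)$. The generalized measure shift of [3] becomes
$$
\nu_{\tau_k}=\pi_{z_k}\rho^k. \tag{2.3}
$$

Let $\mathcal E_k$ be generated by all the shock times and by $z_1,\dots,z_{k-1}$. The value of a predictable process at $\tau_k$ is a function of $\omega^1$ and $(\tau_1,z_1,\dots,\tau_{k-1},z_{k-1},\tau_k)$. Hence
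$$
\rho^k\text{ is }\mathcal E_k\text{-measurable, while }z_k\sim\lambda^0\text{ is independent of }\mathcal E_k. \tag{2.4}
$$

Between shocks we have the following Gaussian bounds, proved in Appendix A.

**Lemma 2.1.** *Let $\sigma>0$, $p>1$ and $q=n(p-1)$. Almost surely, for $t\in(\tau_k,\tau_{k+1})\cap[0,T]$ and $r=\sqrt{t-\tau_k}$,*
$$
\|\nu_t\|_\infty\le Cr^{-n},\qquad
\|\nu_t\|_p^p\le Cr^{-q}\sum_{Q\in\mathcal Q_r}\nu_{\tau_k}(Q)^p .
$$
*For $k=0$, we also have $\|\nu_t\|_\infty\le C$. The same bounds hold for the left limit at $t=\tau_{k+1}\le T$.*

## 3 Sharp Estimates for the Conditional Density

In this section, $\sigma>0$ and $p>1$ are fixed, and $q=n(p-1)$. Define
$$
\omega(a,r)=\lambda([a-r,a+r]),\qquad \omega(r)=\sup_{a\in\mathbb R}\omega(a,r).
$$

### 3.1 Counting heavy cubes at all scales

The next lemma limits the set of shock sizes at which one joint law can focus a mass $\theta$.

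**Lemma 3.1.** *Let $\rho$ be a probability measure on $\mathbb R^n\times U$ whose first marginal has a density bounded by $A\ge1$. For $\theta\in(0,1]$, put $K_\theta=R(2A/\theta^2)^{1/n}$. There is a measure $m_\theta$ on $\mathbb R$, of mass at most $2/\theta$, such that for all $z\in Z$ and $r>0$,*
$$
\#\{Q\in\mathcal Q_r:\pi_z\rho(Q)\ge\theta\}\le m_\theta([z-K_\theta r,z+K_\theta r]). \tag{3.1}
$$

*Proof.* Let $(X,\alpha)\sim\rho$. Write $\mathsf n(z,r)$ for the left side of (3.1), and $I(z,r)$ for the interval on the right.

Suppose that $I(z,r)$ and $I(z',r')$ are disjoint, and let $Q\in\mathcal Q_r$ and $Q'\in\mathcal Q_{r'}$. We have
$$
X=\frac{z'(X+z\alpha)-z(X+z'\alpha)}{z'-z}. \tag{3.2}
$$
Thus the events $\{X+z\alpha\in Q\}$ and $\{X+z'\alpha\in Q'\}$ together confine $X$ to a cube of side at most $R(r+r')/|z-z'|\le R/K_\theta$. Their intersection has probability at most $\theta^2/2$.

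Take finitely many pairs $(z_i,r_i)$ whose intervals are pairwise disjoint. They give $M=\sum_i\mathsf n(z_i,r_i)$ events, each of probability at least $\theta$. Events with the same index $i$ are disjoint. If $S$ is the sum of all their indicators, then $\mathbb ES\ge M\theta$ and
$$
(\mathbb ES)^2\le\mathbb ES^2\le\mathbb ES+\tfrac12M^2\theta^2\le\mathbb ES+\tfrac12(\mathbb ES)^2 .
$$
Hence $\mathbb ES\le2$ and $M\le2/\theta$.

Let $\Phi(y)$ be the largest value of $M$ over such families with all intervals contained in $(-\infty,y]$. The function $\Phi$ is nondecreasing and takes values in $[0,2/\theta]$. Adding one interval to a family shows that
$$
\Phi(z+K_\theta r)\ge\Phi(y)+\mathsf n(z,r)\qquad\text{for all }y<z-K_\theta r .
$$
The Stieltjes measure $m_\theta=d\Phi$ therefore satisfies (3.1). $\Box$

### 3.2 Necessary and sufficient conditions

**Theorem 3.2.** *Let Assumption 1 hold, and let $\sigma>0$ and $p>1$.*

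*(i) We have $\sup_{\alpha\in\mathscr U}\mathbb E\int_0^T\|\mu_t\|_p^p\,dt<\infty$ if and only if*
$$
\sup_{a\in\mathbb R}\int_0^1\omega(a,r)\,r^{1-q}\,dr<\infty. \tag{3.3}
$$

*(ii) We have $\sup_{\alpha\in\mathscr U}\mathbb E\|\mu_T\|_p^p<\infty$ if and only if*
$$
\int_0^1\omega(r)\,r^{1-q}\,dr<\infty. \tag{3.4}
$$
*If (3.4) fails, a single feedback control, Lipschitz in the state, gives $\mathbb E\|\mu_T\|_p^p=\infty$.*

*Proof.* **Step 1: one shock.** Condition (3.4) implies (3.3). Also, $\int\omega(a,r)\,da=2r\bar\lambda$, and $\omega(\cdot,r)$ vanishes outside $[-R-1,R+1]$ when $r\le1$. Hence (3.3) forces $q<3$.

Let $\varpi=\omega(a,\cdot)$ under (3.3), and $\varpi=\omega(\cdot)$ under (3.4). For $K\ge1$, uniformly in $a$,
$$
\begin{aligned}
\int_0^{\sqrt T}\varpi(Kr)r^{1-q}\,dr
&=K^{q-2}\int_0^{K\sqrt T}\varpi(r)r^{1-q}\,dr\\
&\le CK^{(q-2)^+}(1+\log K)\le CK^{q/3}.
\end{aligned} \tag{3.5}
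$$
The last inequality uses $(q-2)^+<q/3$.

For $\rho$ as in Lemma 3.1, define
$$
F(\rho,r)=r^{-q}\int_Z\sum_{Q\in\mathcal Q_r}\pi_z\rho(Q)^p\,\lambda(dz).
$$
Let $\theta$ range over $\{2^{-j}:j\ge1\}$, and group the cubes whose masses lie in $[\theta,2\theta]$. Lemma 3.1 and Fubini's theorem give
$$
F(\rho,r)\le Cr^{-q}\sum_\theta\theta^p\int\omega(a,K_\theta r)\,m_\theta(da)\le C\,G(A,r), \tag{3.6}
$$
where $G(A,r)=r^{-q}\sum_\theta\theta^{p-1}\omega(K_\theta r)$. Furthermore,
$$
\sum_\theta\theta^{p-1}K_\theta^{q/3}=CA^{q/(3n)}\sum_\theta\theta^{(p-1)/3}\le CA^{q/(3n)} .
$$
Combining these bounds with (3.5) and substituting $t=r^2$, we obtain
$$
\begin{aligned}
\int_0^TF(\rho,\sqrt t)\,dt&\le CA^{q/(3n)}&&\text{under (3.3)},\\
\int_0^TG(A,\sqrt t)\,dt&\le CA^{q/(3n)}&&\text{under (3.4)}.
\end{aligned} \tag{3.7}
$$

**Step 2: sufficiency.** By Lemma 2.1, the first marginal of $\rho^k$ has a density bounded by $A_k$, where
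$$
A_1=C,\qquad A_k=C(\tau_k-\tau_{k-1})^{-n/2}\quad(k\ge2).
$$
We choose $C$ so that $A_k\ge1$ on $\{\tau_k\le T\}$. Since $q<3$, on this event we have $A_k^{q/(3n)}\le C(\tau_k-\tau_{k-1})^{-1/2}$ for $k\ge2$.

The density of $\tau_1$ is at most $\bar\lambda$. For every Borel $\phi\ge0$,
$$
\mathbb E\sum_{k=2}^{N_T}\phi(\tau_k-\tau_{k-1},T-\tau_k)\le\bar\lambda^2\int_0^T\!\!\int_0^T\phi(s,t)\,ds\,dt. \tag{3.8}
$$
Under (3.3), Lemma 2.1 together with (2.3), (2.4), (3.7) and (3.8) gives
$$
\mathbb E\int_0^T\|\mu_t\|_p^p\,dt
\le C+C\,\mathbb E\sum_{k=1}^{N_T}\int_0^TF(\rho^k,\sqrt t)\,dt
\le C+C\int_0^Ts^{-1/2}\,ds .
$$
Under (3.4), the same facts and (3.6) give
$$
\mathbb E\|\mu_T\|_p^p
\le C+C\,\mathbb E\sum_{k=1}^{N_T}G\big(A_k,\sqrt{T-\tau_k}\big)
\le C+C\int_0^Ts^{-1/2}\,ds .
$$

**Step 3: a focusing feedback.** Choose $\ell>0$ with $[-R\ell,R\ell]^n\subset U$. On $\{\tau_1\le T\}$, the conditional law of $X_{\tau_1-}$ has density at most $A_1$ and variance at most $C$, under every control. It therefore gives mass at least $1/2$ to some union of $M$ cubes of $\mathcal Q_\ell$, where $M$ is a fixed number. Choose $\eta\in(0,1)$ with $A_1M\ell^nn\eta\le1/4$. Then some cube
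$$
y+[0,(1-\eta)\ell]^n,\qquad y\in\ell\mathbb Z^n,
$$
has conditional mass at least $1/(4M)$.

Let $\psi:\mathbb R\to[0,\ell]$ be Lipschitz and $\ell$-periodic, with $\psi(x)=x$ on $[0,(1-\eta)\ell]$. Apply it to vectors coordinatewise. For a Borel function $a:[0,T]\to Z$, take
$$
\alpha_t=-\psi(X_{t-})/a(t).
$$
The closed-loop equation has Lipschitz coefficients, so this defines a control in $\mathscr U$. On the cube above, the first shock acts by
$$
x\longmapsto y+\big(1-z_1/a(\tau_1)\big)(x-y).
$$

Suppose that $N_T=1$, that $t=\tau_1+r^2\le T$, and that $|z_1-a(\tau_1)|\le r$. Just after the shock, a mass $1/(4M)$ lies in a ball of radius $Cr$. Given $N$, the event $\{|W_t-W_{\tau_1}|\le r\}$ has a fixed positive probability and is independent of $Y_{\tau_1}$. By (2.2), $\nu_t$ then gives mass at least $c$ to a ball of radius $Cr$. Hölder's inequality yields $\|\mu_t\|_p^p\ge cr^{-q}$.

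On $\{N_T=1\}$, the distribution of $(\tau_1,z_1)$ is $e^{-\bar\lambda T}ds\,\lambda(dz)$. Consequently,
$$
\mathbb E\|\mu_t\|_p^p\ge c\int_0^{\sqrt t}\omega\big(a(t-r^2),r\big)\,r^{1-q}\,dr, \tag{3.9}
$$
with $c$ independent of the function $a$.

**Step 4: necessity.** For (i), take $a$ constant and integrate (3.9) over $t\in[T/2,T]$. A uniform bound on the left side gives (3.3) with the supremum restricted to $Z$. If $a\in\mathbb R$ and $a'$ is a nearest point of $Z$, then $\omega(a,r)\le\omega(a',2r)$. So (3.3) holds in full.

For (ii), splitting a nearly maximizing interval into four parts gives points $a_j\in Z$ with
$$
\omega(a_j,2^{-j})\ge\omega(2^{1-j})/5,\qquad j\in\mathbb Z .
$$
Set $a(T-r^2)=a_j$ for $2^{-j}<r\le2^{1-j}$. Then $\omega(a(T-r^2),r)\ge\omega(r)/5$. If (3.4) fails, the right side of (3.9) is infinite at $t=T$. $\Box$

The supremum lies inside the integral in (3.4) because the planner knows the time left to the horizon, and can aim at a different shock size for each scale. Evaluating the two integrals gives the following consequences.

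**Corollary 3.3.** *Under the assumptions of Theorem 3.2:*

1. *Both estimates hold for every $\lambda$ if $p<1+2/n$. Both fail for every $\lambda$ if $p\ge1+3/n$.*
2. *If $\lambda$ has an atom, each holds exactly for $p<1+2/n$. If $\lambda$ has a bounded density, each holds exactly for $p<1+3/n$.*
3. *Suppose that $\lambda$ is regular of dimension $s$, meaning that $cr^s\le\omega(a,r)\le Cr^s$ for $a\in\operatorname{supp}\lambda$ and $r\le1$. Then each holds exactly for $p<1+(2+s)/n$.*
4. *For $n=p=2$, the estimate in (i) holds if and only if $\sup_a\int_Z\log^+(1/|z-a|)\,\lambda(dz)<\infty$.*

**Remark 3.4.** The proof of sufficiency uses the linearity of the jump only in (3.2). It applies, with a different constant in $K_\theta$, to every bounded Lipschitz jump coefficient $\gamma(x,\rho,u,z)$ satisfying
$$
|z_1-z_2|\,|x-x'|\le C\sum_{i=1}^2\big|x+\gamma(x,\rho,u,z_i)-x'-\gamma(x',\rho,u',z_i)\big| .
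$$
Necessity fails if $U$ is finite. In that case $\nu_{\tau_k}\le\sum_{u\in U}\nu_{\tau_k-}(\cdot-z_ku)$, and the Gaussian bound of Appendix A gives $\|\mu_t\|_\infty\le C^{1+N_t}$.

## 4 The Conditional Entropy under Vanishing Idiosyncratic Noise

To isolate the effect of the shocks, we require all agents to have the same drift between shocks.

**Assumption 2.** $b(x,\rho,u)=b_0(\rho)+u\int_Zz\,\lambda(dz)$, with $b_0$ Lipschitz.

Assumptions 1 and 2 hold throughout this section, so that $v=0$ in (2.2). For $0<\sigma<1$, consider the value
$$
J^*(\sigma)=\inf_{\alpha\in\mathscr U}\mathbb E\Big[\frac12\int_0^T|\alpha_t|^2\,dt+h(\mu_T)\Big]. \tag{4.1}
$$
The running cost is bounded, so it affects none of the asymptotics below. The last Brownian increment and the conditional variance give the integrable bounds
$$
n\log\sigma+\tfrac n2\log(T-\tau_{N_T})\le h(\mu_T)\le C(1+N_T). \tag{4.2}
$$

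In this section, constants do not depend on $\sigma$ or on the resolution $\delta$. Entropies of $Y_t$ are computed under the conditional law given $N$. We write
$$
h_\delta(\xi)=H([\xi]_\delta)+n\log\delta .
$$
The following standard facts are proved in Appendix B.

**Lemma 4.1.** *Let $\xi,\xi'$ be square-integrable random vectors in $\mathbb R^n$, and let $\delta,r>0$.*

*(a) $h_\delta(\xi)\le\frac n2\log(\delta^2+\mathbb E|\xi|^2)+C$. If $\xi$ has a density bounded by $A$, then $-\log A\le h(\xi)\le h_\delta(\xi)$.*

*(b) $|h_\delta(\xi)-h_\delta(\xi')|\le\frac n2\log(1+\delta^{-2}\mathbb E|\xi-\xi'|^2)+C$.*

*(c) If, given $[\xi]_r$, the vector $\xi'$ lies in at most $\eta(r/\delta)^n$ cubes of $\mathcal Q_\delta$, then $h_\delta(\xi')\le h_r(\xi)+\log\eta$.*

*(d) If $0<t\le T$ and $\xi$ is independent of $W_t$, then $h(\xi+\delta W_t)\ge h_\delta(\xi)+\frac n2\log t-C$.*

### 4.1 A feedback built from binary digits

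Write the fractional part of $x\in\mathbb R$ as $\sum_{i\ge1}e_i(x)2^{-i}$, using the terminating expansion when there is one. For a sequence $\beta=(\beta_i)$ in $[-R,R]$, set
$$
\varphi_\beta(x)=-\sum_{i\ge1}\beta_i\,e_i(x)\,2^{-i}\in[-R,R].
$$
We apply $\varphi_\beta$ to vectors coordinatewise. Under this feedback, a shock of size $1/\beta_i$ erases the $i$-th digit of the state. This is the construction of [18, 14], written as a control.

**Lemma 4.2.** *Let $z\in Z$ and $j\ge1$. Suppose that $|\beta_j-1/z|\le\eta$, and that $|\beta_{i+1}-\beta_i|\le\eta$ for all $i\ge j$. Then $\{x+z\varphi_\beta(x):x\in[0,1)\}$ is covered by $2^j$ intervals of length $6R\eta2^{-j}$.*

*Proof.* We have $x+z\varphi_\beta(x)=\sum_i(1-z\beta_i)e_i(x)2^{-i}$. The sum over $i\le j$ takes at most $2^j$ values. The remaining sum is bounded in absolute value by
$$
R\eta\sum_{i>j}(1+i-j)2^{-i}=3R\eta2^{-j}. \qquad\Box
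$$

**Proposition 4.3.** *Let $\sigma=0$ and $\beta_i=R\sin\sqrt i$. Choose $r>0$ with $[-Rr,Rr]^n\subset U$. Under the control $\alpha_t=r\varphi_\beta(Y_{t-}/r)$, almost surely, $\mu_t$ is singular for every $t\in[\tau_1,T]$.*

*Proof.* Since $v=0$, equation (2.2) defines $Y$ and $\alpha$ recursively. The increments of $\beta$ tend to zero, and every point of $[-R,R]$ is a limit point of $\beta$. For each $z\in Z$, Lemma 4.2 therefore applies with arbitrarily small $\eta$. By periodicity, every shock maps all of $\mathbb R^n$ into a Lebesgue null set. Between shocks, $Y$ is constant. $\Box$

For $\sigma>0$, we assign a separate range of scales to each shock.

**Proposition 4.4.** *For every $n$ and every $\lambda$, as $\sigma\downarrow0$,*
$$
J^*(\sigma)\le-n\bar\lambda T\log\log(1/\sigma)+O(1).
$$

*Proof.* For an integer $m\ge1$, let $\varphi^m=\varphi_\beta$ with
$$
\beta_i=R\big(2\min(i,m)/m-1\big).
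$$
Put $\varphi^0=0$. For $m\ge1$ and every $z\in Z$, Lemma 4.2 applies with $\eta=2R/m$ and some $j\le m$. The number of intervals of the grid of mesh $4^{-m}$ that meet the image of $[0,1)$ is therefore at most
$$
12R^24^m/m+2^{m+1}\le C4^m/m .
$$
By Lemma 4.1(c), for every square-integrable $\xi$ and all $r>0$, $z\in Z$ and $m\ge0$,
$$
h_{r4^{-m}}\big(\xi+zr\varphi^m(\xi/r)\big)\le h_r(\xi)-n\log(m\vee1)+C. \tag{4.3}
$$

Let $L=\log(1/\sigma)$, and define
$$
m_k=\lfloor2^{-k-2}L\rfloor,\qquad r_0=\sqrt\sigma,\qquad r_k=r_{k-1}4^{-m_k}.
$$
Since $\sum_{k\ge1}m_k\le L/4$, we have $r_k\ge\sigma$ for all $k$. Use the control
$$
\alpha_t=r_{k-1}\,\varphi^{m_k}(Y_{t-}/r_{k-1}),\qquad \tau_{k-1}<t\le\tau_k .
$$
It is admissible for small $\sigma$.

By Lemma 4.1(b), the Brownian motion between $\tau_k$ and $\tau_{k+1}\wedge T$ changes $h_{r_k}$ by at most $C$. Apply (4.3) at each shock, and use $m_k\vee1\ge2^{-k-3}L$. With Lemma 4.1(a), this gives
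$$
h(\mu_T)\le h_{r_{N_T}}(Y_T)\le-nN_T\log L+C(1+N_T^2).
$$
Taking expectations completes the proof. $\Box$

The factor $n$ agrees with the Kakeya sets in $\mathbb R^{n+1}$ constructed in [9], whose $\delta$-neighborhoods have volume $O(|\log\delta|^{-n})$.

### 4.2 The entropy lost at one shock

For a map $u:\delta\mathbb Z^n\to U$, write $y_z(x)=[x+zu(x)]_\delta$. Define
$$
\Delta(\delta)=\sup_{\xi,u}\int_ZH\big(\xi\,\big|\,y_z(\xi)\big)\,\lambda^0(dz),
$$
where $\xi$ ranges over square-integrable random vectors with values in $\delta\mathbb Z^n$.

**Lemma 4.5.** $J^*(\sigma)\ge-\bar\lambda T\Delta(\sigma)-C$.

*Proof.* We first show that every square-integrable pair $(X,\alpha)$ in $\mathbb R^n\times U$ satisfies
$$
h_\delta(X)-\int_Zh_\delta(X+z\alpha)\,\lambda^0(dz)\le\Delta(\delta)+C. \tag{4.4}
$$
By Lemma 4.1(b), we may replace $X$ with $\xi=[X]_\delta$. Draw a random map $u$, independent of $\xi$, such that $u(x)$ has the conditional law of $\alpha$ given $\xi=x$. Then $(\xi,u(\xi))$ has the law of $(\xi,\alpha)$. Conditioning on $u$ can only reduce the entropy of $y_z(\xi)$. For a fixed $u$, we have $H(\xi)-H(y_z(\xi))=H(\xi|y_z(\xi))$. This proves (4.4).

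Fix a control, and put $D_k=h_\sigma(Y_{\tau_k-})-h_\sigma(Y_{\tau_k})$. For fixed $\sigma$, these variables are bounded by Lemma 4.1(b). Parts (a), (b) and (d) of that lemma give
$$
h(\mu_T)\ge-\sum_{k=1}^{N_T}D_k-C(1+N_T)+\tfrac n2\log(T-\tau_{N_T}).
$$
The event $\{k\le N_T\}$ belongs to $\mathcal E_k$. On it, (2.4) and (4.4) yield $\mathbb E[D_k|\mathcal E_k]\le\Delta(\sigma)+C$. Taking expectations proves the lemma. $\Box$

**Theorem 4.6.** *Let Assumptions 1 and 2 hold.*

*(i) If $n=1$ and $\lambda$ has a bounded density, then, as $\sigma\downarrow0$,*
$$
J^*(\sigma)=-\bar\lambda T\log\log(1/\sigma)+O(1).
$$

*(ii) If $\lambda$ has an atom, then for every $n$ and all small $\sigma$,*
$$
-C\log(1/\sigma)\le J^*(\sigma)\le-c\log(1/\sigma).
$$

*Proof.* (i) By Proposition 4.4 and Lemma 4.5, it suffices to show that $\Delta(\delta)\le\log\log(1/\delta)+C$ for small $\delta$. Fix $\xi$ and $u$, and let
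$$
M_z(x)=\#\{x'\in\delta\mathbb Z:y_z(x')=y_z(x)\}.
$$
Suppose that $x'=x+j\delta$ with $j\ne0$, and that $y_z(x')=y_z(x)$. Then $|j|\le C/\delta$ and
$$
|j\delta/z+u(x')-u(x)|\le R\delta .
$$
Thus $1/z$ lies in a fixed interval of length $2R/|j|$. Since $1/z$ has a bounded density under $\lambda^0$,
$$
\int_ZM_z(x)\,\lambda^0(dz)\le1+\sum_{1\le|j|\le C/\delta}\frac C{|j|}\le C\log(1/\delta).
$$
Now $H(\xi|y_z(\xi))\le\mathbb E\log M_z(\xi)$, and Jensen's inequality gives the required bound.

(ii) The lower bound follows from (4.2). Let $a$ be an atom, and fix $r>0$ with $[-Rr,Rr]^n\subset U$. Use the control
$$
\alpha_t=-a^{-1}\big(Y_{t-}-[Y_{t-}]_r\big)\mathbf 1_{\{t\le\tau_1\}}.
$$
The conditional variance is bounded, so $h(\mu_T)\le C$ always. The event $\{\tau_1\le T,\ z_1=a\}$ has positive probability, and on it $Y_{\tau_1}=[Y_{\tau_1-}]_r$. There, Lemma 4.1(a)–(c) gives $h(\mu_T)\le n\log\sigma+C$. $\Box$

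**Remark 4.7.** Suppose instead that each coordinate receives its own shock size, so that $z\in Z^n$ and $z\alpha$ is the coordinatewise product. If $\lambda$ has a bounded joint density, then in every dimension
$$
J^*(\sigma)=-n\bar\lambda T\log\log(1/\sigma)+O(1).
$$
Indeed, the proofs of Proposition 4.4 and Lemma 4.5 are unchanged. The probability that $y_z(x+\delta j)=y_z(x)$ is at most $C\prod_i(1+|j_i|)^{-1}$. Its sum over $|j|\le C/\delta$ is $O(\log^n(1/\delta))$.

### 4.3 Relationship between the value and the Kakeya problem

We return to scalar shocks. The identity $x+zu=z(u+x/z)$ associates with each agent the line $w\mapsto(u+wx,w)$ in $\mathbb R^{n+1}$. The state determines its direction, and the control determines its position.

**Definition 4.8.** We say that $\mathsf K(n+1)$ holds if the following is true for all $\varepsilon,\kappa\in(0,1)$ and all $\delta$ below a threshold depending on $\varepsilon$ and $\kappa$. Let $S\subset\delta\mathbb Z^n\cap[0,1)^n$ and $u:S\to[-1,1]^n$, and put
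$$
\mathsf T_x=\{(y,w)\in\mathbb R^n\times[0,1]:|y-u(x)-wx|\le\delta\}.
$$
If a Borel set $E$ satisfies $|E\cap\mathsf T_x|\ge\kappa\delta^n$ for all $x\in S$, then $|E|\ge\delta^{n+\varepsilon}\#S$.

This is the Kakeya volume estimate for shadings of fixed density. It follows from the Kakeya maximal conjecture, and it implies that Besicovitch sets in $\mathbb R^{n+1}$ have full Minkowski dimension.

**Theorem 4.9.** *Let Assumptions 1 and 2 hold, and let $\lambda$ have a bounded density. Then $J^*(\sigma)=o(\log(1/\sigma))$ as $\sigma\downarrow0$ if and only if $\mathsf K(n+1)$ holds.*

*Proof.* Write $L=\log(1/\delta)$.

**Step 1: multiplicities under $\mathsf K(n+1)$.** Fix $\varepsilon\in(0,1)$. Let $S\subset\delta\mathbb Z^n$ lie in a cube of $\mathcal Q_1$, and let $u:S\to U$. Define
$$
M_z(x)=\#\{x'\in S:y_z(x')=y_z(x)\},\qquad
S'=\big\{x\in S:\lambda^0\{z:M_z(x)>\delta^{-\varepsilon}\}\ge\varepsilon\big\}.
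$$
We claim that $\#S'\le\varepsilon\#S$ for small $\delta$, uniformly in $S$ and $u$.

After a lattice translation, $S\subset[0,1)^n$. Write $1/z=R(2w-1)$ with $w\in[0,1]$. Then
$$
x+zu(x)=2Rz\,(\tilde u(x)+wx),\qquad \tilde u(x)=\frac{u(x)-Rx}{2R}\in[-1,1]^n .
$$
For each $w$ arising from some $z\in Z$, let $E_w$ be the union of the $\delta$-balls around the points $\tilde u(x)+wx$ with $M_z(x)>\delta^{-\varepsilon}$. Let $E\subset\mathbb R^{n+1}$ have these slices, with all other slices empty.

At most $\delta^\varepsilon\#S$ fibres of $y_z$ contain more than $\delta^{-\varepsilon}$ points of $S$. Each contributes at most $C\delta^n$ to $|E_w|$, so $|E|\le C\delta^{n+\varepsilon}\#S$. On the other hand, $w$ has a bounded density under $\lambda^0$. The tubes defined by $\tilde u$ therefore satisfy $|E\cap\mathsf T_x|\ge c\varepsilon\delta^n$ for $x\in S'$. Applying $\mathsf K(n+1)$ with exponent $\varepsilon/2$ gives $\#S'\le C\delta^{\varepsilon/2}\#S$. This proves the claim.

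**Step 2: from multiplicities to entropy.** Let $\xi$ and $u$ be as in the definition of $\Delta(\delta)$. Since $|y_z(\xi)-\xi|\le C$, we have $H([\xi]_1|y_z(\xi))\le C$. At the cost of a constant, we may therefore condition on $[\xi]_1$. Then $\xi$ lies in one unit cube and takes at most $(2/\delta)^n$ values.

Let $\mathsf p$ be its mass function, and put $V=\lfloor-\log_2\mathsf p(\xi)\rfloor$. Then $\mathbb EV\le CL$. Comparison with a geometric law gives
$$
H(V)\le1+\log(1+\mathbb EV)\le\log L+C .
$$
Given $V$, the vector $\xi$ is supported on a set $S$ and has mass at most $2/\#S$ at each point. By Step 1, the event $\{M_z(\xi)>\delta^{-\varepsilon}\}$ has probability at most $3\varepsilon$ when $z\sim\lambda^0$ is independent of $\xi$. Since $H(\xi|y_z(\xi))\le H(V)+H(\xi|y_z(\xi),V)$, we obtain
$$
\Delta(\delta)\le C+\log L+\varepsilon L+3\varepsilon n\log(2/\delta).
$$
Thus $\Delta(\delta)=o(L)$. Lemma 4.5 and the upper bound in (4.2) prove sufficiency.

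**Step 3: slices of a counterexample.** Suppose that $\mathsf K(n+1)$ fails. Then there are $\varepsilon,\kappa>0$ and, along a sequence $\delta\downarrow0$, data $S,u,E$ with
$$
|E\cap\mathsf T_x|\ge\kappa\delta^n\quad(x\in S),\qquad |E|<\delta^{n+\varepsilon}\#S .
$$
Let $E_w$ be the slice of $E$ at height $w$, and set
$$
F_w=\{y:|E_w\cap B(y,\delta)|\ge\kappa\delta^n/2\}.
$$
There is $c_1>0$ such that, for each $x\in S$, we have $u(x)+wx\in F_w$ on a set of $w\in[0,1]$ of measure at least $2c_1$. Redefine $F_w=\emptyset$ whenever $|E_w|>|E|/c_1$. This removes a set of heights of measure at most $c_1$. By taking a maximal $2\delta$-separated subset, we can now cover each $F_w$ with at most $C\delta^\varepsilon\#S$ balls of radius $2\delta$.

There is a set $\Gamma\subset\delta\mathbb Z^n$ with
$$
\#\Gamma\le CL\delta^{-n}/\#S,\qquad S+\Gamma\supset\delta\mathbb Z^n\cap[0,1)^n .
$$
Indeed, translation by a uniform point of $\delta\mathbb Z^n\cap(-1,1)^n$ covers a given target with probability at least $(\delta/3)^n\#S$. Independent sampling and a union bound produce $\Gamma$.

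For $x\in[0,1)^n$, fix a decomposition $[x]_\delta=s+g$ with $s\in S$ and $g\in\Gamma$, depending only on $[x]_\delta$. Put
$$
\hat u(x)=u(s),\qquad \hat F_w=F_w+w\Gamma+[0,\delta)^n .
$$
Each $\hat F_w$ is covered by $CL\delta^{\varepsilon-n}$ balls of radius $C\delta$. Also, for every $x\in[0,1)^n$,
$$
\big|\{w\in[0,1]:\hat u(x)+wx\in\hat F_w\}\big|\ge c_1. \tag{4.5}
$$

**Step 4: the resulting control.** By Lebesgue's density theorem, there are $c_2>0$ and an interval $[w_0,w_0+\ell]$ on which the density of $1/z$ under $\lambda^0$ is at least $c_2$, outside a subset of measure at most $c_1\ell/2$. These choices do not depend on $\delta$.

Write $1/z=w_0+\ell w$. Define $\varphi(x)=\ell\hat u(x)-w_0x$ on $[0,1)^n$, and extend it periodically. Then
$$
x+z\varphi(x)=z\ell\,(\hat u(x)+wx),\qquad x\in[0,1)^n .
$$
Call $(x,z)$ good if $w\in[0,1]$ and $\hat u(x)+wx\in\hat F_w$. By (4.5), for every $x$ this has $\lambda^0$-probability at least $c_3=c_1c_2\ell/2$.

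Fix $r>0$, independent of $\delta$, such that $r\varphi$ takes values in $U$. Take $\sigma=r\delta$ and
$$
\alpha_t=r\varphi(Y_{t-}/r)\mathbf 1_{\{t\le\tau_1\}}.
$$
On $\{\tau_1\le T\}$, let $\chi$ indicate that the fractional part of $Y_{\tau_1-}/r$ forms a good pair with $z_1$. By (2.4), $\mathbb E[\chi|\mathcal E_1]\ge c_3$.

Given $N$, $[Y_{\tau_1-}]_r$ and $\chi$, the vector $Y_{\tau_1}$ lies in at most $C\delta^{-n}(L\delta^\varepsilon)^\chi$ cubes of $\mathcal Q_\sigma$. The chain rule and Lemma 4.1(a), (b) give
$$
h(\mu_T)\le C-(\varepsilon L-\log L)\,\mathbb E[\chi|N]\qquad\text{on }\{\tau_1\le T\}.
$$
On the complementary event, $h(\mu_T)\le C$. Hence $J^*(r\delta)\le C-cL$ along the sequence, which proves necessity. $\Box$

Wang and Zahl [19, Theorem 1.2] prove the following. For every $\varepsilon>0$ there is $K$ such that, for small $\delta$,
$$
\Big|\bigcup_{\mathsf T}E_{\mathsf T}\Big|\ge\delta^\varepsilon\kappa^K\sum_{\mathsf T}|\mathsf T| .
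$$
Here $\mathsf T$ ranges over any family of $\delta$-tubes in the unit ball of $\mathbb R^3$ with $\delta$-separated directions, and the measurable sets $E_{\mathsf T}\subset\mathsf T$ satisfy $|E_{\mathsf T}|\ge\kappa|\mathsf T|$. See also [10]. After rescaling by a constant and keeping a fixed fraction of the tubes, this gives $\mathsf K(3)$.

**Corollary 4.10.** *Under the assumptions of Theorem 4.9, if $n=2$, then $J^*(\sigma)\to-\infty$ and $J^*(\sigma)=o(\log(1/\sigma))$.*

The introduction of [15] reports a recent manuscript that would settle the Kakeya conjecture in all dimensions through local smoothing. We have not examined that manuscript and do not use it.

## 5 An Example of Linear Extended MFC

Take $n=1$ and $U=[-1,1]$. Consider the drift and jump coefficient of [3, Section 5], with additive idiosyncratic noise:
$$
dX_t=\big\{b_1\mathbb E[X_t|\mathcal G_t]+b_2\mathbb E[\alpha_t|\mathcal G_t]+b_3\alpha_t\big\}dt+\sigma\,dW_t+\int_Zz\alpha_t\,\tilde N(dt,dz). \tag{5.1}
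$$
If $X_0$ satisfies (A.2), Assumption 1 holds for all $b_1,b_2,b_3$. Assumption 2 holds when $b_3=\int z\,\lambda(dz)$.

The idiosyncratic version of (5.1) uses unconditional expectations, and its population is described by $\mathcal L(X_t)$.

**Proposition 5.1.** *Consider the idiosyncratic version of (5.1) under (A.2).*

*(i) For fixed $\sigma>0$ and any $\lambda$, we have $\sup_{\alpha}\sup_{t\le T}\|\mathcal L(X_t)\|_\infty<\infty$.*

*(ii) If $\lambda$ has a bounded density and $b_3=\int z\,\lambda(dz)$, then $\|\mathcal L(X_t)\|_2\le C$ uniformly in $\alpha$, $t\le T$ and $\sigma\ge0$. Consequently, the value (4.1), with $\mathcal L(X_T)$ in place of $\mu_T$, is bounded as $\sigma\downarrow0$.*

*Proof.* Now $X-Y$ is deterministic, while (2.2) and Lemma 2.1 remain valid.

(i) Since $\mathcal L(Y_t)=\mathbb E\nu_t$,
$$
\|\mathcal L(Y_t)\|_\infty\le C+C\,\mathbb E\sum_{k=1}^{N_t}(t-\tau_k)^{-1/2}\le C .
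$$

(ii) Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For $0\le\phi\in C_c(\mathbb R)$ and all $x,u$,
$$
\int_Z\phi(x+zu)\,\lambda^0(dz)\le C\mathcal M\phi(x).
$$
Condition only on the shock times. Then $z_k$ is independent of $(Y_{\tau_k-},\alpha_{\tau_k})$. Since $\mathcal M$ is bounded on $L^2$, duality shows that each shock multiplies the $L^2$ norm of the law by at most $C$. Brownian convolution does not increase this norm. Averaging over the shock times gives $\|\mathcal L(Y_t)\|_2\le\mathbb E[C^{1+N_T}]<\infty$.

Finally, $h(\mu)\ge-\log\|\mu\|_2^2$ by Jensen's inequality. The control $\alpha=0$ bounds the value from above. $\Box$

The table collects the conclusions for (5.1). The middle column concerns the aggregation problem
$$
\inf_{\alpha}\mathbb E\int_0^T\Big(\tfrac12\alpha_t^2-\|\mu_t\|_p^p\Big)dt
$$
at a fixed $\sigma>0$, with $p>1$. The last column assumes $b_3=\int z\,\lambda(dz)$. In the last row, $\mu_t$ is replaced by $\mathcal L(X_t)$.

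| Jumps | Aggregation value is finite exactly for | Entropy value as $\sigma\downarrow0$ |
|---|---|---|
| Common, $\lambda$ has an atom | $p<3$ | of order $-\log(1/\sigma)$ |
| Common, $\lambda$ has a bounded density | $p<4$ | $-\bar\lambda T\log\log(1/\sigma)+O(1)$ |
| Idiosyncratic, $\lambda$ has a bounded density | all $p$ | $O(1)$ |

For common shocks with the middle-thirds Cantor law on $[1,2]$, the condition is $p<3+\log2/\log3$. In the variance problem of [3], the Riccati equations depend on the shock sizes only through their second moment. For density and entropy costs, the value depends on the small-scale structure of their law.

## Appendix A. Proof of the Auxiliary Result for Section 2

*Proof of Lemma 2.1.* Fix a realization of $N$. By the product structure, $W$ remains a Brownian motion on $\Omega^1$, and $Y$ and $v$ are adapted there. Shift time so that $\tau_k=0$, and let $g_t$ be the density of $\sigma W_t$.

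For $0\le\phi\in C_c^\infty(\mathbb R^n)$, apply Itô's formula to $(g_{t-s}*\phi)(Y_s)$. Up to the next shock, this gives the inequality of measures
$$
\nu_t\le g_t*\nu_0+B\int_0^t|\nabla g_{t-s}|*\nu_s\,ds .
$$
We have $g_t\le Cg_{2t}$ and $|\nabla g_t|\le Ct^{-1/2}g_{2t}$. Iterating $j$ times and using the semigroup property, we find
$$
\nu_t\le C\Big(\sum_{i<j}c_i\Big)\,g_{2t}*\nu_0+\zeta_j,
\qquad c_i=\frac{(C\sqrt{\pi T})^i}{\Gamma(1+i/2)},
$$
where $\zeta_j$ is a measure of mass at most $c_j$. The sequence $(c_i)$ is summable, so
$$
\nu_t\le Cg_{2t}*\nu_0 .
$$
This proves both $L^\infty$ bounds.

Let $r=\sqrt t$ and $Q_i=r(i+[0,1)^n)$. For $x\in Q_i$,
$$
(g_{2t}*\nu_0)(x)\le Cr^{-n}\sum_{j\in\mathbb Z^n}e^{-c|i-j|^2}\nu_0(Q_j).
$$
Young's inequality on $\mathbb Z^n$ gives the $L^p$ bound. $\Box$

## Appendix B. Proof of the Auxiliary Result for Section 4

*Proof of Lemma 4.1.* (a) The number $h_\delta(\xi)$ is the differential entropy of the law obtained by averaging $\mathcal L(\xi)$ over each cube of $\mathcal Q_\delta$. That law has second moment at most $C(\delta^2+\mathbb E|\xi|^2)$, so comparison with a Gaussian gives the first bound. Averaging increases entropy by Jensen's inequality. The bound $h(\xi)\ge-\log A$ is immediate.

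(b) We have $|H([\xi]_\delta)-H([\xi']_\delta)|\le H([\xi]_\delta-[\xi']_\delta)$. Apply (a), at resolution one, to the integer vector $([\xi]_\delta-[\xi']_\delta)/\delta$.

(c) Use $H([\xi']_\delta)\le H([\xi]_r)+H([\xi']_\delta\,|\,[\xi]_r)$.

(d) With $\xi'=\xi+\delta W_t$, the symmetry of mutual information gives
$$
h(\xi')=h(\xi'\,|\,[\xi]_\delta)+H([\xi]_\delta)-H([\xi]_\delta\,|\,\xi').
$$
The first term is at least $h(\delta W_t)=n\log\delta+\frac n2\log(2\pi et)$. As in (b), $H([\xi]_\delta\,|\,\xi')\le H([\xi]_\delta-[\xi']_\delta)\le C$. $\Box$
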